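# A Kullback-Leibler oracle inequality for variable selection in model-based clustering

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Lasso-MLE procedure of Meynet and Maugis-Rabusseau selects the number of clusters and the relevant variables by penalized maximum likelihood, within a random collection of Gaussian mixture models. Its known guarantee bounds the Hellinger risk by a Kullback-Leibler bias, and requires a bounded ratio between the true density and its approximations. We prove an oracle inequality with the Kullback-Leibler loss on both sides, for every true density and every random collection. The leading constant is 1+ε when the variance is known. When the variance is estimated, the constant is explicit in expectation, and it is again 1+ε with probability 1−ε in high dimension. The penalty does not involve the true density, and its term in ln p no longer grows with the number of clusters. Examples show that the leading constant cannot be one and that the dependence on the size of the means is essentially optimal.

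**Key-words:** Variable selection, Gaussian mixture, Oracle inequality, Kullback-Leibler loss, Random model collection, Misspecification.

## 1 Introduction

In model-based clustering, n observations of p variables are fitted by a mixture, and the clusters are read from the fitted components. When p is large, only a few variables may carry the cluster structure. Choosing these variables and the number of components is then a model selection problem (Maugis and Michel, 2011). Since not all variable subsets can be visited, Meynet and Maugis-Rabusseau (2012) preselect some of them with the ℓ₁ method of Pan and Shen (2007). They refit each model by maximum likelihood and minimize a penalized criterion. This is the *Lasso-MLE procedure*.

The procedure aims at the model with the smallest Kullback-Leibler loss, but its main theorem falls short of this aim in two ways, both noted by its authors. As in Massart (2007, Theorem 7.11), only the Hellinger risk is controlled. Moreover, the random collection is handled through a bound $e^\tau$ on ratios involving the unknown density, and τ enters the penalty. Both features remain, with a bounded Jensen-Kullback-Leibler loss, in the extensions of Devijver (2015, 2017) and Nguyen *et al.* (2022). Devijver (2017) also discusses a penalty free of τ, at the cost of a slower rate.

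Available bounds in Kullback-Leibler loss need information on the true density. Lehéricy (2021) and Aubert *et al.* (2024) prove oracle inequalities under tail or boundedness assumptions. Ghosh *et al.* (2026) obtain the rate $(\ln n)^{p+2}/n$ for the nonparametric maximum likelihood estimator (MLE) when the data follow a Gaussian mixture. Jia *et al.* (2023) and Lee and Ma (2026) compare the two losses between Gaussian mixtures. Their constants grow with the Euclidean norm of the means, hence here with the number of relevant variables. Under moment assumptions, Telgarsky and Dasgupta (2013) bound the deviations of mixture loglikelihoods, at rates no faster than $n^{-1/2}$.

In this paper, the Lasso-MLE estimator is shown to satisfy a Kullback-Leibler oracle inequality with no assumption on the true density. The penalty is linear in the model dimension up to a logarithm, and the leading constant is close to one in the cases described in the abstract.

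Section 2 presents the models and the earlier guarantee. The oracle inequality is stated in Section 3.1 and its sharpness is examined in Section 3.2. Section 4 discusses what remains open. The proofs are gathered in the appendices.

## 2 Gaussian mixture models

### 2.1 The model collection

Let $Y_1,\dots,Y_n$ be independent with unknown density $s$ on $\mathbb R^p$. Let $\mathcal M$ be the set of pairs $m=(K,J)$, where $K\ge1$ and $J$ is a nonempty subset of $\{1,\dots,p\}$. Fix $A_\mu>0$ and $0<a_\sigma\le A_\sigma$. The model $\mathcal S_m$ consists of the Gaussian mixtures

$$\sum_{k=1}^K\pi_k\,\Phi(\cdot\mid\mu_k,\sigma^2I),$$

where the weights are positive, $\sigma\in[a_\sigma,A_\sigma]$, and each $\mu_k\in[-A_\mu,A_\mu]^p$ vanishes outside $J$. Its dimension is $D_m=K(1+|J|)$. We write

$$\mathrm{KL}(s,f)=\int s\ln\frac sf,\qquad \mathrm{KL}(s,\mathcal S_m)=\inf_{f\in\mathcal S_m}\mathrm{KL}(s,f),\qquad d_H^2(s,f)=\int(\sqrt s-\sqrt f)^2.$$

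Recall that $d_H^2\le \mathrm{KL}$.

### 2.2 The Lasso-MLE procedure

Let $\widehat{\mathcal M}\subset\mathcal M$ be a nonempty random subcollection, for instance the one produced by the Lasso. With $\gamma_n(f)=-n^{-1}\sum_i\ln f(Y_i)$, the procedure computes

$$\hat s_m\in\operatorname*{argmin}_{f\in\mathcal S_m}\gamma_n(f),\qquad \hat m\in\operatorname*{argmin}_{m\in\widehat{\mathcal M}}\{\gamma_n(\hat s_m)+\mathrm{pen}(m)\}.\tag{1}$$

Theorem 1 of Meynet and Maugis-Rabusseau (2012) assumes that each $\mathcal S_m$ contains a density $s_m$ with

$$\mathrm{KL}(s,s_m)\le2\,\mathrm{KL}(s,\mathcal S_m)\quad\text{and}\quad s_m\ge e^{-\tau}s.\tag{2}$$

For fixed $A_\mu,a_\sigma,A_\sigma$ and $K\le\sqrt n$, it requires a penalty of order at least

$$\frac{D_m}{n}\Big[\ln(np)+(1\vee\tau)\ln\frac{p}{D_m\wedge p}\Big].\tag{3}$$

Its conclusion is

$$\mathbb E\,d_H^2(s,\hat s_{\hat m})\le C\Big(\mathbb E\inf_{m\in\widehat{\mathcal M}}\{\mathrm{KL}(s,\mathcal S_m)+\mathrm{pen}(m)\}+\frac{1\vee\tau}n\Big).\tag{4}$$

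## 3 Model selection

### 3.1 An oracle inequality in Kullback-Leibler loss

Put

$$A=1\vee\frac{A_\mu}{a_\sigma},\qquad \rho=\frac{A_\sigma^2}{a_\sigma^2},\qquad \mathcal C_m=A^2D_m\ln(nAD_m)+|J|\ln p.$$

The variance is known exactly when $\rho=1$.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a constant κ, depending only on ε and ρ, with the following property. Let $n\ge\kappa$ and*

$$\mathrm{pen}(m)\ge\kappa\,\frac{\mathcal C_m}n\quad\text{for all }m\in\mathcal M.\tag{5}$$

*Let $s$ be any density and $\widehat{\mathcal M}$ any random subcollection. Define $R(m)=\mathrm{KL}(s,\mathcal S_m)+\mathrm{pen}(m)$ and $R^\star=\inf_{m\in\mathcal M}R(m)$.*

*(i) The estimator (1) satisfies*

$$\mathbb E\,\mathrm{KL}(s,\hat s_{\hat m})\le(1+\varepsilon)\,\mathbb E\Big[\inf_{m\in\widehat{\mathcal M}}R(m)\Big]+50(\rho-1)R^\star.\tag{6}$$

*(ii) If $\rho=1$, or if $p\ge\kappa(\ln n+R^\star)$, then with probability at least $1-\varepsilon$,*

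$$\mathrm{KL}(s,\hat s_{\hat m})\le(1+\varepsilon)\inf_{m\in\widehat{\mathcal M}}R(m).\tag{7}$$

*(iii) Let the $\hat s_m\in\mathcal S_m$ be arbitrary estimators, and select $\hat m$ as in (1). Then (i) and (ii) hold with $\mathrm{KL}(s,\hat s_m)+\mathrm{pen}(m)$ in place of $R(m)$ in the infimum over $\widehat{\mathcal M}$.*

The theorem is deduced in Appendix B from a uniform deviation inequality, Theorem 2 of Appendix A.

Since $R^\star\le\inf_{\widehat{\mathcal M}}R$, Inequality (6) is an oracle inequality with constant $1+\varepsilon+50(\rho-1)$. Compared with (4), the loss is stronger, Condition (2) has disappeared, and the leading constant is explicit. Part (iii) shows that the criterion mimics the Kullback-Leibler oracle among the fitted densities. It also covers the local maxima returned by an EM algorithm.

For fixed parameter bounds and $K\le\sqrt n$, the penalty (5) is never of larger order than (3), even with $\tau=1$. The coefficient of $\ln p$ is $|J|$ instead of $K|J|$. Suppose for instance that $K$ is bounded, $|J|\le\sqrt p$ and $n\le p\le e^n$. Then (5) has the order $|J|\ln(p)/n$, which is already the minimax order for a single Gaussian with a sparse mean (see Massart, 2007, Chapter 4).

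### 3.2 Sharpness

The removal of Condition (2) matters even for the simplest mixtures.

**Proposition 1.** *Let $p\ge3$, $A_\mu\ge1$, $a_\sigma\le1\le A_\sigma$ and $s=\frac12\Phi(\cdot\mid e_1,I)+\frac12\Phi(\cdot\mid-e_1,I)$, where $e_1$ is the first basis vector. Condition (2) for $m=(1,\{2\})$ forces $\tau\ge\sqrt{p-2}/4-2$. If $A_\sigma=1$, it holds for no τ.*

In this example, (4) gives no convergence once $p\ge n^2$. By contrast, (6) gives the rate $\ln(np)/n$ whenever the true model is always preselected.

The penalty (5) is quadratic in $A$, whereas the earlier one is logarithmic in $A$ for fixed τ. The next result shows that this is unavoidable, even in Hellinger loss. It also shows that neither ε nor the last term of (6) can be deleted.

**Proposition 2.**

*(a) Let $p=2$, $a_\sigma=A_\sigma=1$ and $\ln n\le A_\mu\le\sqrt n$. For every $C\ge1$ there is $c>0$ such that the following holds for large $n$. If $0\le\mathrm{pen}(m)\le cA^2/n$ on the models with $K\le2$, then (4) with $\tau=1$ fails for some $s\in\mathcal S_{(2,\{1,2\})}$ and some random subcollection.*

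*(b) Let $p=2$, $a_\sigma=A_\sigma=1$, $A_\mu=2$ and $\widehat{\mathcal M}=\{(1,\{1\}),(1,\{2\})\}$. For every selection rule there is a Gaussian density $s$ with*

$$\mathbb E\,\mathrm{KL}(s,\hat s_{\hat m})\ge\min_{m\in\widehat{\mathcal M}}\mathrm{KL}(s,\mathcal S_m)+\frac1{14\sqrt n}.$$

*(c) Let $p=1$, $A_\mu=a_\sigma=1$, $\rho=2$ and $m=(1,\{1\})$. For large $n$ there is a density $s$ with $\mathrm{KL}(s,\mathcal S_m)\le2$ and $\mathbb E\,\mathrm{KL}(s,\hat s_m)\ge \mathrm{KL}(s,\mathcal S_m)+0.3$.*

Both propositions are proved in Appendix C.

## 4 Discussion

No tail assumption is needed because a finite Kullback-Leibler bias already constrains the data. By a transportation inequality, each observation is a draw from a Gaussian component of the oracle mixture, plus a displacement whose second moment is at most twice the bias. Large values of a loglikelihood ratio depend mostly on this displacement, and admit small nets. For moderate values, convexity allows us to average out all variables outside one small data-driven set. The search over variable subsets is therefore paid for only on a bounded part of the loglikelihood ratio.

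The factor $\ln(nAD_m)$ is not shown to be necessary. In Hellinger loss, for well-specified mixtures with bounded $K$ and means in a fixed ball, Doss *et al.* (2023) attain a rate without logarithm by another estimator. We have not optimized κ or the dependence on ρ, so the penalty constants still have to be calibrated in practice. Finally, the proof uses the common spherical covariance, and component-specific covariances are not covered.

## A A deviation theorem for mixture loglikelihoods

Let $P$ be the law of one observation and $P_n$ the empirical measure. Write $\sigma_f^2$ for the variance parameter of a mixture $f$.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $\kappa_0=\kappa_0(\varepsilon,\rho)\ge1$ such that the following holds for $n\ge\kappa_0$. Let $m_*=(K_*,J_*)$ with $K_*\le n$, let $g\in\mathcal S_{m_*}$, and suppose that $\Delta=\mathrm{KL}(s,g)$ is finite. On an extension of the probability space there are nonnegative variables $U,W$ with*

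$$\mathbb EU\le\varepsilon\Delta+\kappa_0\,\mathcal C_{m_*}/n,\qquad \mathbb EW\le8\Delta,$$

*such that almost surely, for all $m\in\mathcal M$ and $f\in\mathcal S_m$,*

$$\Big|(P_n-P)\ln\frac gf\Big|\le\varepsilon\,\mathrm{KL}(s,f)+\kappa_0\frac{\mathcal C_m}n+U+\Big|\frac{\sigma_g^2}{\sigma_f^2}-1\Big|\,W.\tag{8}$$

### A.1 Notation and tools

Let $\phi$ be the standard Gaussian density. Besides Gaussian concentration and volumetric bounds for nets, we use four known results.

- **(T1)** (Entropy inequality.) For probability measures $Q,Q'$, one has $\int h\,dQ\le \mathrm{KL}(Q,Q')+\ln\int e^h\,dQ'$.
- **(T2)** (Talagrand, 1996.) A random vector $z$ with density $q$ can be coupled with $\xi\sim\phi$ so that $\mathbb E|z-\xi|^2\le2\,\mathrm{KL}(q,\phi)$.
- **(T3)** (Chen, 2024, Theorem 1.) Let $F$ be convex and $\xi\sim\phi$, with $\mathbb Ee^{xF(\xi)}<\infty$ for all $x>0$. Then $x\mapsto x^{-1}\ln\mathbb Ee^{xF(\xi)}$, extended by $\mathbb EF(\xi)$ at 0, is convex on $\mathbb R$. In particular, if $\mathbb EF(\xi)=0$, then $x^{-2}\ln\mathbb Ee^{xF(\xi)}$ is nondecreasing on $\mathbb R\setminus\{0\}$.
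- **(T4)** (Dual Sudakov inequality; Pajor and Tomczak-Jaegermann, 1986.) Let $\mathcal W$ be a finite set of unit vectors. The unit sphere contains an η-net for the seminorm $\max_{w\in\mathcal W}|w\cdot x|$ whose log-cardinality is at most an absolute constant times $\eta^{-2}\ln(2+|\mathcal W|)$.

Rescale the data so that $\sigma_g=1$. All mean coordinates are then bounded by $A$. Write

$$g=\sum_{k\le K_*}\pi_k\,\phi(\cdot-\mu_k),\qquad f=\sum_{j\le K}e^{-\omega_j}\,\Phi(\cdot\mid\nu_j,\beta^{-1}I),\qquad \beta\in[1/\rho,\rho].$$

Put $\ell_f=\ln(g/f)$, $d=|J|$, $d_*=|J_*|$, $D=D_m$, $\mathcal C_*=\mathcal C_{m_*}$, and

$$\Lambda=\ln(nAD),\qquad T=A^2(d+d_*)+\Lambda,\qquad b=\sqrt p\,|\beta-1|,\qquad \iota=\mathbf 1\{p\ge2(d+d_*)\}.$$

Let $\chi(x)=\min(x^2,|x|)$.

The parameter $\eta>0$ is small enough in terms of ρ, and $n\ge\eta^{-2}$. Constants $c,C$ depend only on ρ, and constants $C_\eta$ only on ρ and η. They may change from line to line. The inequality $x\ln y\le x\ln x+y$ gives

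$$d\ln(nAp)\le\mathcal C_m,\qquad \Lambda d_*+T\ln D+T\ln(eT/\Lambda)\le C(\mathcal C_m+\mathcal C_*).\tag{9}$$

**Coupling.** Given $Y\sim s$, draw a label $Z$ with probabilities $\pi_k\phi(Y-\mu_k)/g(Y)$, and set $z=Y-\mu_Z$. The law of $(Z,z)$ has divergence Δ from $\pi\otimes\phi$. By the chain rule and (T2), applied conditionally on $Z$,

$$Y=\mu_Z+z,\qquad z=\xi+\delta,\qquad \xi\sim\phi,\qquad \mathbb E|\delta|^2\le2\Delta.\tag{10}$$

In particular, all the $\ell_f$ are integrable. By (T1) and $K_*\le n$, the variable $\varpi=(\ln(1/\pi_Z)-2\ln n)_+$ has mean at most $\Delta+1/n$. We perform this construction independently for each observation, and extend $P$ and $P_n$ accordingly.

**Decomposition of $\ell_f$.** Put $\zeta=|z|-\sqrt p$ and $\zeta_0=|\xi|-\sqrt p$, so that $|\zeta-\zeta_0|\le|\delta|$. Define

$$c_j=\omega_j+\frac\beta2|\nu_j-\mu_Z|^2-\beta(\nu_j-\mu_Z)\cdot z,\qquad F_f(Z,z)=-\ln\sum_je^{-c_j},\tag{11}$$

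$$Q_\beta=-\frac p2(\beta-1-\ln\beta)+(1-\beta)\Big(\sqrt p\,\zeta+\frac{\zeta^2}2\Big).$$

Then $f(Y)=\phi(z)e^{Q_\beta-F_f}$. Moreover $F_g\le\ln(1/\pi_Z)$, and $Q_\beta\le-cb^2+b|\zeta|+C\zeta^2\le C\zeta^2$. Hence

$$\ell_f=F_f-F_g-Q_\beta,\qquad F_f\le\ell_f+2\ln n+\varpi+C\zeta^2.\tag{12}$$

**Control of the variance parameter.** Jensen's inequality gives $\mathrm{KL}(s,f)+\Delta\ge-2\ln\int\sqrt{fg}$. Two univariate Gaussians with variances 1 and $1/\beta$ have affinity at most $e^{-c(\beta-1)^2}$. If $\iota=1$, factoring out the coordinates outside $J\cup J_*$ gives $\int\sqrt{fg}\le e^{-cb^2/2}$. In general, subadditivity of the square root gives $\int\sqrt{fg}\le\sqrt{KK_*}\,e^{-cb^2}$. Thus

$$\iota b^2\le C\big(\mathrm{KL}(s,f)+\Delta\big),\qquad b^2\le C\big(\mathrm{KL}(s,f)+\Delta+\ln(nK)\big).\tag{13}$$

**A maximal inequality.** Let $(h_a)$ be a countable family with $\int e^{h_a}g\le1$, and let $\sum_ae^{-x_a}\le2$. Applying (T1) to the product laws gives

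$$\mathbb E\sup_a\,(nP_nh_a-x_a)_+\le n\Delta+\ln3.\tag{14}$$

If instead the $h_a$ are functions of ξ with $\mathbb Ee^{h_a}\le1+1/n$, Jensen's inequality bounds the same expectation by $\ln(1+2e)$.

### A.2 Discretization of the models

Let $\Gamma_J=(|\xi_J|^2-4d-4\ln n)_+$. Since $\mathbb Ee^{|\xi_J|^2/4}=2^{d/2}$, we have $\mathbb Ee^{\Gamma_J/4}\le1+1/n$. We also write

$$f(y)=\Phi(y\mid0,\beta^{-1}I)\,e^{\psi_f(y)},\qquad \psi_f=\ln\sum_je^{L_j-\omega_j},\qquad L_j(y)=\beta\nu_j\cdot y-\frac\beta2|\nu_j|^2.$$

The function $\psi_f$ is convex and Lipschitz, and depends only on $y_J$.

**Lemma 1.** *There are finite sets $\mathcal S_m^\circ\subset\mathcal S_m$, with $\ln|\mathcal S_m^\circ|\le C_\eta\mathcal C_m$, whose elements satisfy $\omega_j\le C_\eta(A^2d+\Lambda)$ and which have the following property. For each $f\in\mathcal S_m$ there is $f^\circ\in\mathcal S_m^\circ$ with $|\beta-\beta^\circ|\le\eta$ and*

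$$|\ell_f-\ell_{f^\circ}|(Y)\le C\eta|\delta|^2+C(1+|\xi|_\infty^2)/n+\Gamma_J.$$

*Proof.* We have $|Y_J|^2\le3(A^2d+|\xi_J|^2+|\delta|^2)$. Therefore

$$2\max_j|L_j(Y)|\le\Omega+\Gamma_J+\eta|\delta|^2,\qquad \Omega=C_\eta A^2d+4\ln n.$$

Replace each weight $w_j$ by $(1-a)w_j+a/K$, with $a=e^{-\Omega}/n$. This multiplies $f$ by a factor between $1-a$ and $1+ae^{2\max|L_j|}$. So $\ln f$ changes by at most $2/n+\Gamma_J+\eta|\delta|^2$, and now $\omega_j\le\Omega+\ln(nK)$.

Inside this restricted parameter set, take a net with precision $1/n$ for each $\omega_j$, Euclidean precision $1/(nA\sqrt d)$ for each $\nu_j$, and precision $1/(npA^2)$ for β. Its log-cardinality is at most $C_\eta D\Lambda+\ln p$.

The derivatives of $\ln\Phi(Y\mid\nu,\beta^{-1}I)$ in $\nu_J$ and in β are bounded by $\rho(|Y_J|+A\sqrt d)$ and $C(pA^2+p|\xi|_\infty^2+|\delta|^2)$ respectively. Passing to the net thus costs at most $C(1+|\xi|_\infty^2+|\delta|^2)/n$. □

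There are at most $p^d$ sets $J$ of size $d$. We can therefore fix $x_m=C_\eta\mathcal C_m\ge\mathcal C_m$ such that

$$\sum_m2^d\,|\mathcal S_m^\circ|\,e^{-x_m}\le\frac12.\tag{15}$$

Until the last step of the proof, $f$ ranges over the disjoint union of the $\mathcal S_m^\circ$, and $m$ is its model index.

### A.3 A data-driven set of variables

For $V\supset J_*$, let $\xi'$ be an independent standard Gaussian vector indexed by $V^c$, with expectation $\mathbb E'$. Define

$$X_f^V(y)=\psi_f(y)-\mathbb E'\psi_f(y_V,\xi'),\qquad v_f^V(y)=\eta^{-2}\ln\mathbb E'\cosh\big(\eta X_f^V(y_V,\xi')\big).$$

Both vanish if $V=\{1,\dots,p\}$. The sum $F_f(Z,z)+\psi_f(\mu_Z+z)$ depends on $z$ only through $z_{J_*}$. Hence

$$\mathbb E'F_f\big(Z,(z_V,\xi')\big)=F_f(Z,z)+X_f^V(Y).\tag{16}$$

**Lemma 2.** *With $\lambda=1/(16\rho)$, one has $\int g\,\exp(-\lambda\ell_f+2\lambda^2v_f^V-5\lambda^2b^2)\le1$.*

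*Proof.* Under $g$, the vector $y_{V^c}$ is standard Gaussian and independent of $y_V$. Fix $y_V$, and let $\mathcal L=\ln[f(\xi'\mid y_V)/\phi(\xi')]$ and $q=-\mathbb E'\mathcal L\ge0$. Then $\mathbb E'e^{\mathcal L}=1$ and

$$\mathcal L+q=X+N,\qquad X=X_f^V(y_V,\xi'),\qquad N=\frac{1-\beta}2\big(|\xi'|^2-|V^c|\big).$$

The chi-square Laplace transform gives $\ln\mathbb E'e^{xN}\le x^2b^2/2$ for $|x|\le8\lambda$. Also $\mathbb E'e^{8\lambda\mathcal L}\le1$, since $8\lambda\le1$. By the Cauchy-Schwarz inequality,

$$\ln\mathbb E'e^{4\lambda X}\le4\lambda q+16\lambda^2b^2.$$

The variable $X$ is a centered convex function of $\xi'$. So (T3) yields

$$\ln\mathbb E'e^{xX}\le x^2\Big(\frac q{4\lambda}+b^2\Big)\qquad\text{for }|x|\le4\lambda.$$

In particular $v_f^V\le q/(4\lambda)+b^2$, as $\eta\le4\lambda$. A second use of the Cauchy-Schwarz inequality gives

$$\ln\mathbb E'e^{\lambda\mathcal L}\le-\lambda q+2\lambda^2\Big(\frac q{4\lambda}+b^2\Big)+\lambda^2b^2\le-2\lambda^2v_f^V+5\lambda^2b^2.$$

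Finally, $e^{-\ell_f}=(f_V/g_V)e^{\mathcal L}$, where $f_V$ and $g_V$ are the marginal densities, and $\int g_V(f_V/g_V)^\lambda\le1$. □

The set $V$ is now chosen by an energy increment argument, in the spirit of Frieze and Kannan (1999). Let $M\ge1$. No constant depends on $M$ until it is fixed in Section A.5.

**Lemma 3.** *There are a variable $\Xi\ge\sum_i(|\delta_i|^2+\varpi_i)$ with $\mathbb E\,\Xi\le C(n\Delta+1)$, and a random set $\widehat V\supset J_*$ with*

$$|\widehat V|\ln(nAp)\le\mathcal C_*+\Xi/M,\tag{17}$$

*such that the following holds for all $f$. The quantity $G_f=nP_n\ell_f+n\iota b^2+3(\Xi+x_m+\mathcal C_*)$ satisfies*

$$G_f\ge\tfrac15\,nP_n\chi(\ell_f)+n\iota b^2+\Xi+x_m+\mathcal C_*,\tag{18}$$

*and, if $\iota=1$,*

$$nP_n\big(|X_f^{\widehat V}|-1/\eta\big)_+\le C\eta\,G_f+2Mx_m/\eta.\tag{19}$$

*Proof.* We apply (14) to three families.

1. The functions $\chi(\ell_f)/10-\ell_f/2$, with weights $x_m$. Their exponentials are at most $(1+f/g)/2$, because $\chi(x)/10\le\ln\cosh(x/2)$.
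2. The exponents in Lemma 2, indexed by $(f,V)$, with weights $x_m+|V|\ln(2p)$.
3. The functions $h_{\mathbf f}$ defined next, with weights $x_{\mathbf f}$.

Put $h_f^V=\ln\cosh(\eta X_f^V)-\eta^2v_f^V$. For a finite, possibly empty sequence $\mathbf f=(f_1,\dots,f_r)$, let

$$V_l=J_*\cup J_1\cup\dots\cup J_l,\qquad h_{\mathbf f}=\sum_lh_{f_l}^{V_{l-1}},\qquad x_{\mathbf f}=\sum_lx_{m_l}.$$

The $l$-th term of $h_{\mathbf f}$ depends only on $y_{V_l}$. Under $g$, its exponential has conditional mean one given $y_{V_{l-1}}$. Thus $\int e^{h_{\mathbf f}}g=1$. By (15), $\sum_{\mathbf f}e^{-x_{\mathbf f}}\le2$.

Let Ξ be the sum of the three suprema in (14) and of $\sum_i(|\delta_i|^2+\varpi_i)$. The first family gives (18).

Choose $\hat{\mathbf f}$ maximizing $nP_nh_{\mathbf f}-(M+1)x_{\mathbf f}$. This criterion is at most $\Xi-Mx_{\mathbf f}$, and it is zero at the empty sequence. So a maximizer exists and $x_{\hat{\mathbf f}}\le\Xi/M$. Let $\widehat V$ be the last set $V_r$ of this sequence. Then (17) follows from (9).

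Appending $f$ to $\hat{\mathbf f}$ cannot increase the criterion, so $nP_nh_f^{\widehat V}\le(M+1)x_m$. Since $(|x|-1)_+\le\ln\cosh x$, the left side of (19) is at most $\eta\,nP_nv_f^{\widehat V}+2Mx_m/\eta$. When $\iota=1$, the second family, together with (17), (18) and $nP_n\ell_f\le G_f$, gives $nP_nv_f^{\widehat V}\le CG_f$. □

### A.4 Construction of the nets

The *scales* are the numbers $t=t_0,2t_0,\dots,t_*/2$. Here $t_0=\eta^{-2}$, and $t_*$ is the dyadic multiple of $t_0$ in $[T/\eta^4,2T/\eta^4)$. A scale is *small* if $t\le\Lambda/\eta^2$. Put

$$\alpha=\alpha_t=\min(\eta,\ \eta^3t/\Lambda).$$

Then $\alpha\Lambda\le\eta t$, and the sum of $t\ln(1/\alpha_t)$ over the small scales is at most $C_\eta\Lambda$. The means of $f$ will be located relative to those of $g$, much as in coreset constructions (see Lucic *et al.*, 2018).

**Nets for the means at small scales.** Let $J\cap J_*\subset I\subset J$. Identify $\mathbb R^J$ with $\mathbb R^I\times\mathbb R^{d-|I|}$ by listing $J\setminus I$ in increasing order. This space contains a set of at most $(CA/\alpha)^d$ points, depending only on $(K,d,I,t)$, which provides for each admissible mean ν a point $\nu'$ with

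$$|\nu-\nu'|\le\alpha\big(\min_k|\nu-\mu_k|+\sqrt\Lambda\big).\tag{20}$$

Indeed, if $d\le\Lambda$, take an $\alpha\sqrt d$-net of the ball of radius $A\sqrt d$. If $d>\Lambda$, take $\alpha r$-nets of the balls of integer radius $r\le3A\sqrt d$ centered at the points $(\mu_{k,I},0)$. There are at most $3nA\sqrt d\le3e^d$ such balls. We fix the maps $\nu\mapsto\nu'$ deterministically.

**Gaussian tail terms.** Consider the nonzero vectors among $\nu_j-\mu_k$, $\mu_l-\mu_k$ and $\nu_j-\nu_j'$, the last at all small scales. Let $\mathcal U_{f,I}$ consist of their unit directions and of the projections of these directions on $\mathbb R^{I\cup J_*}$. This set has at most $e^{C\Lambda}$ elements. Define

$$\Gamma_{f,I}=\Big(\max\Big\{\zeta_0^2,\ \max_{u\in\mathcal U_{f,I}}(u\cdot\xi)^2\Big\}-C\Lambda\Big)_+.$$

By Gaussian concentration, $C$ can be chosen so that $\mathbb Ee^{\Gamma_{f,I}/4}\le1+1/n$. By (15) and the remark after (14), there is $\Xi_0\ge0$ with $\mathbb E\,\Xi_0\le C$ such that

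$$n(P_n+P)(\Gamma_{f,I}+\Gamma_J)\le Cx_m+\Xi_0\qquad\text{for all }f,I.\tag{21}$$

Note that Δ does not enter this bound.

**Claim.** *Suppose $|c_j-c_j'|\le\vartheta c_j+E$ for all $j\le K$, with $0\le\vartheta<1$. Then $F=-\ln\sum e^{-c_j}$ and $F'=-\ln\sum e^{-c_j'}$ satisfy $|F-F'|\le\vartheta(F+\ln K)+E$.*

*Proof.* Apply the inequalities $\sum x_j^{1-\vartheta}\le K^\vartheta(\sum x_j)^{1-\vartheta}$ and $\sum x_j^{1+\vartheta}\ge K^{-\vartheta}(\sum x_j)^{1+\vartheta}$ to $x_j=e^{-c_j}$. □

Call $f$ *moderate* if $b^2\le T/\eta^2$.

**Lemma 4.** *Fix the sample $(Z_i,\xi_i,\delta_i)_{i\le n}$. For each $(K,d)$ and each scale $t$ there is a finite set $\mathcal N_t\subset\mathbb R^n$, common to all $J$ of size $d$, with*

$$\sum_tt\ln|\mathcal N_t|\le C_\eta(\mathcal C_m+\mathcal C_*+\Xi/M).\tag{22}$$

*For every moderate $f$ there are vectors $\ell^{(t)}\in\mathcal N_t$, and numbers $\mathcal E_i\ge0$ not depending on $t$, such that*

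$$|\ell_f(Y_i)-\ell_i^{(t)}|\le C\eta t+\mathcal E_i,\qquad \sum_i\mathcal E_i\le C\eta\,G_f+C_\eta(M\mathcal C_m+\Xi_0).\tag{23}$$

*Proof.* Take $V=\widehat V$ if $\iota=1$, and $V=\{1,\dots,p\}$ otherwise. In the first case $\Lambda|V|\le|V|\ln(nAp)+D$, and in the second $|V|<2(d+d_*)$. By (17) and (9),

$$\Lambda|V|\le C(\mathcal C_m+\mathcal C_*)+\Xi/M.\tag{24}$$

We drop the index $i$, and put

$$I=J\cap V,\qquad \Gamma=\Gamma_{f,I},\qquad H=\Lambda+\Gamma+|\delta|^2+\varpi,\qquad a_j=\omega_j+|\nu_j-\mu_Z|^2.$$

Then $\zeta^2\le CH$, and $(u\cdot z)^2\le CH$ for $u\in\mathcal U_{f,I}$. By (11) and (12),

$$a_j\le4\rho\,c_j+CH,\qquad F_f\le|\ell_f|+CH.\tag{25}$$

The first inequality and the Claim give, with a deterministic $0\le\vartheta\le C\alpha$,

$$|c_j-c_j'|\le C\alpha(a_j+H)+E\ \text{ for all }j\quad\Longrightarrow\quad|F_f-F'|\le\vartheta F_f+C\alpha H+E.\tag{26}$$

*Step 1. Nets for the variance and the weights.* Moderate values of β fill an interval of length at most $\min(\rho,2\sqrt{T/p}/\eta)$. On this interval,

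$$|\partial_\beta Q_\beta|\le C\big(\sqrt{pT}/\eta+\sqrt p\,|\zeta|+\zeta^2\big).$$

A regular grid of $N_t=\lceil T/(\eta^2\alpha\Lambda)\rceil$ points therefore contains $\beta'$ with

$$|\beta-\beta'|\le C\alpha,\qquad |Q_\beta-Q_{\beta'}|\le C\alpha H.$$

Its contribution to (22) is $\sum_tt\ln N_t\le C_\eta T\ln(eT/\Lambda)$, which is covered by (9).

We round $\omega_j$ to a point $\omega_j'$ of a grid of step $\alpha\Lambda$. By Lemma 1, this grid needs at most $C_\eta A^2d/\alpha$ points.

*Step 2. Small scales.* Take $\nu_j'$ from (20), and define $c_j'$ and $F'$ by (11) with parameters $(\omega_j',\nu_j',\beta')$. Set

$$\ell^{(t)}=\mathbb E'F'\big(Z,(z_V,\xi')\big)-F_g-Q_{\beta'}.$$

The coordinates of $\xi'$ are exchangeable. So $\ell^{(t)}$ is determined by $I\subset V$ and the net points, and does not depend on the location of $J\setminus V$. Apart from the grid for β, the small scales contribute at most $C_\eta\Lambda\,(|V|+D\ln(2A))$ to (22). This is covered by (24).

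To bound the error, evaluate $c_j$ and $c_j'$ at $z'=(z_V,\xi')$, and put

$$H'=H+\max_{u\in\mathcal U_{f,I}}(u_{V^c}\cdot\xi')^2.$$

For $u\in\mathcal U_{f,I}$, the projection $u_V$ also belongs to $\mathcal U_{f,I}$. Hence $(u\cdot z')^2\le CH'$. Moreover $\mathbb E'H'\le CH$.

By (20), $|\nu_j-\nu_j'|\le\alpha(\sqrt{a_j}+\sqrt\Lambda)$, and so $|c_j-c_j'|\le C\alpha(a_j+H')$. Apply (26) at $z'$, with $H'$ in place of $H$, and take $\mathbb E'$. With (16) and (25), this gives

$$|\ell_f-\ell^{(t)}|\le2|X_f^V|+C\alpha(|\ell_f|+H).\tag{27}$$

*Step 3. Scales $\Lambda/\eta^2<t\le A^2d/\eta^2$.* Now $\alpha=\eta$. We drop the Gaussian part of $z$, using

$$\beta\,|(\nu_j-\mu_Z)\cdot\xi|\le\eta a_j+C(\Lambda+\Gamma)/\eta.\tag{28}$$

Let $\mathcal W$ be the set of unit directions of the nonzero vectors $\delta_i$ and $\mu_k-\mu_l$. Then $|\mathcal W|\le2n^2$.

Write $\nu_j=\mu_k+r\theta$, where $\mu_k$ is a nearest mean of $g$ and $|\theta|=1$. Put $\nu_j'=\mu_k+\lfloor r\rfloor\theta'$, where $\theta'$ is the unit vector approximating θ in the net of (T4). Then $|(\nu_j-\nu_j')\cdot w|\le1+\eta r$ for all $w\in\mathcal W$. Also $r\le\sqrt{a_j}$ and $|\mu_k-\mu_Z|\le2\sqrt{a_j}$. Expanding the squares around $\mu_k$,

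$$\big||\nu_j-\mu_Z|^2-|\nu_j'-\mu_Z|^2\big|+|(\nu_j-\nu_j')\cdot\delta|\le2r+(1+\eta r)\big(4\sqrt{a_j}+|\delta|\big)\le C\eta(a_j+|\delta|^2)+C/\eta.$$

Define $c_j'$ and $F'$ by (11) with parameters $(\omega_j',\nu_j',\beta')$ and with δ in place of $z$. Set $\ell^{(t)}=F'-F_g-Q_{\beta'}$. By (25), (26) and (28), and since $\Lambda/\eta\le\eta t$,

$$|\ell_f-\ell^{(t)}|\le C\eta(|\ell_f|+H+t)+C\Gamma/\eta.\tag{29}$$

For a given $k$, the radius $r$ lies within $A\sqrt d$ of $|\mu_k|$. So $(k,\lfloor r\rfloor,\theta',\omega_j')$ takes at most $e^{C_\eta\Lambda}$ values, over all $J$ together. These scales contribute at most $C_\eta A^2dK\Lambda\le C_\eta\mathcal C_m$ to (22), apart from the grid for β.

*Step 4. Scales $t>\max(\Lambda,A^2d)/\eta^2$.* Proceed as in Step 3, but take $\nu_j'=0$ and keep the exact weights. Since $|\nu_j|^2\le A^2d\le\eta^2t$, the change of means costs at most $C\eta(a_j+|\delta|^2+t)$ in $c_j$. Thus (29) still holds. The weights sum to one, so $F'$ depends only on $\beta'$, and there is no further contribution to (22).

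*Step 5. Conclusion.* We have $|\ell_f|\le1+\chi(\ell_f)$, $1/\eta\le\eta t$ and $\alpha\Lambda\le\eta t$. So (27) and (29) give the first part of (23) with

$$\mathcal E=C\Big[(|X_f^V|-1/\eta)_++\eta\big(\chi(\ell_f)+|\delta|^2+\varpi\big)+\Gamma/\eta\Big].$$

The second part follows from Lemma 3 and (21). □

### A.5 Proof of Theorem 2

Call a nonnegative variable a *remainder* if it does not depend on $(m,f)$ and has mean at most $C\sqrt\eta\,\Delta+C_\eta\mathcal C_*/n$. The letter $U$ denotes a remainder which may change from line to line. Let $[x]_t$ be the projection of $x$ on $[-t,t]$, and put $W=2(P_n+P)|\delta|^2$. By (10), $\mathbb EW\le8\Delta$, and $\eta W$ is a remainder.

*Step 1. Slicing.* The function $\mathrm{sl}_t(x)=[x]_{2t}-[x]_t$ is 1-Lipschitz, is bounded by $t$, and vanishes on $[-t,t]$. Moreover

$$[x]_{t_*}=[x]_{t_0}+\sum_t\mathrm{sl}_t(x).$$

Let $f$ be moderate, and write $\ell_i=\ell_f(Y_i)$ and $\chi_i=\chi(\ell_i)$. By (23), both $\mathrm{sl}_t(\ell_i)$ and $\mathrm{sl}_t(\ell_i^{(t)})$ vanish unless $t\le2(|\ell_i|+\mathcal E_i)$. Since $t\ge4$, this condition implies $t\le4(\chi_i+\mathcal E_i)$. The difference of the two slices is at most $\min(2t,C\eta t+\mathcal E_i)\le C\eta t+\sqrt{2t\mathcal E_i}$. Summing the geometric series gives

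$$\sum_t|\mathrm{sl}_t(\ell_i^{(t)})|\le8(\chi_i+\mathcal E_i),\qquad \sum_t|\mathrm{sl}_t(\ell_i)-\mathrm{sl}_t(\ell_i^{(t)})|\le C\sqrt\eta\,\chi_i+\frac{C\mathcal E_i}{\sqrt\eta}.\tag{30}$$

*Step 2. Random signs.* Let $\varsigma_1,\dots,\varsigma_n$ be independent uniform signs, independent of everything else. For $a\in\mathbb R^n$, $\lambda>0$ and $x\ge0$, the bound $\mathbb Ee^{\lambda\varsigma\cdot a}\le e^{\lambda^2|a|^2/2}$ gives

$$\mathbb E_\varsigma\big(|\varsigma\cdot a|-\lambda|a|^2-x/\lambda\big)_+\le2e^{-x}/\lambda.$$

Conditionally on the sample, apply this to two families of vectors.

- The vectors $([\ell_i]_{t_0})_i$, with $\lambda=\eta/t_0$ and $x=x_m$. Here $\lambda|a|^2\le\eta\sum_i\chi_i$.
- The images under $\mathrm{sl}_t$ of the elements of $\mathcal N_t$, with $\lambda=\eta/t$ and $x=\ln|\mathcal N_t|+4\ln D$. Here $\lambda|a|^2\le\eta\sum_i|a_i|$.

Let $U_1$ be the sum of all these positive parts. Since $T\le CD\,\mathcal C_*$,

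$$\mathbb E_\varsigma U_1\le C_\eta+C_\eta\sum_{K,d}TD^{-4}\le C_\eta\mathcal C_*.$$

Combining (9), (22) and (30), we get for all moderate $f$

$$\Big|\sum_i\varsigma_i[\ell_i]_{t_*}\Big|\le C\sqrt\eta\sum_i\chi_i+\frac C{\sqrt\eta}\sum_i\mathcal E_i+C_\eta\Big(\mathcal C_m+\mathcal C_*+\frac\Xi M\Big)+U_1.$$

Now fix $M$, depending only on η and ρ, so that the coefficient of Ξ is at most $\sqrt\eta$. By (18) and (23), the right side is at most

$$\eta_1G_f+C_\eta(\mathcal C_m+\mathcal C_*+\Xi_0)+U_1,\qquad \eta_1=C\sqrt\eta.$$

Define the deterministic functions $o_f=\eta_1(\ell_f+\iota b^2)+C_\eta\mathcal C_m/n$. By the definition of $G_f$, the variable

$$\sup_{f\text{ moderate}}\Big(\frac1n\Big|\sum_i\varsigma_i[\ell_i]_{t_*}\Big|-P_no_f\Big)_+\tag{31}$$

is a remainder.

*Step 3. Symmetrization.* We symmetrize with an offset, as in Liang *et al.* (2015). Consider

$$\mathbb E\sup_{f\text{ moderate}}\big(|(P_n-P)[\ell_f]_{t_*}|-(P_n+P)o_f\big)_+.$$

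By Jensen's inequality, this quantity does not decrease when $P$ is replaced by an independent copy $P_n'$ of $P_n$. Exchanging paired observations leaves $P_n+P_n'$ unchanged. The quantity is therefore at most twice the mean of (31). Thus, for all moderate $f$,

$$|(P_n-P)[\ell_f]_{t_*}|\le(P_n+P)o_f+U.\tag{32}$$

*Step 4. Removal of the truncation.* Let $\Gamma=\Gamma_{f,J}$. The weights of $f$ sum to one, so $|F_f|\le\max_j|c_j-\omega_j|$, and likewise for $g$. All the differences $\nu_j-\mu_k$ and $\mu_l-\mu_k$ have squared norm at most $4T$. Hence, for every $f$,

$$|F_f|+|F_g|\le CT/\eta+\eta(\Gamma+|\delta|^2).\tag{33}$$

Since $\zeta^2\le2\zeta_0^2+2|\delta|^2$, we also have

$$|Q_\beta|\le Cb^2/\eta+C(\Lambda+\Gamma)+(2\eta+|\beta-1|)\,|\delta|^2.$$

For moderate $f$, the deterministic terms in these two bounds add up to at most $CT/\eta^3\le t_*$. So

$$\big|\ell_f-[\ell_f]_{t_*}\big|\le C\Gamma+(3\eta+|\beta-1|)\,|\delta|^2.$$

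Finally, $(P_n+P)\ell_f\le2\,\mathrm{KL}(s,f)+|(P_n-P)\ell_f|$. With (21) and (32), we obtain

$$(1-\eta_1)\,|(P_n-P)\ell_f|\le C\sqrt\eta\,\big(\mathrm{KL}(s,f)+\iota b^2\big)+C_\eta\frac{\mathcal C_m}n+U+|\beta-1|\frac W2.\tag{34}$$

*Step 5. Non-moderate mixtures.* Suppose $b^2>T/\eta^2$. Since $b^2\le\rho^2p$, we have $\iota=1$ for small η. By (33),

$$|F_f-F_g|\le C\eta b^2+\eta(\Gamma+|\delta|^2).$$

Let

$$\Theta=\zeta+\frac{\zeta^2}{2\sqrt p}\,\mathbf 1\{|\delta|\le3|\zeta_0|\}.$$

Then $P\Theta^2\le C(1+\Delta)$. When $|\delta|>3|\zeta_0|$, we have $\zeta^2/2\le|\delta|^2$. Therefore

$$|(P_n-P)Q_\beta|\le b\,|(P_n-P)\Theta|+|\beta-1|\frac W2\le\eta b^2+\frac{((P_n-P)\Theta)^2}\eta+|\beta-1|\frac W2.$$

The middle term has mean at most $C(1+\Delta)/(n\eta)$. It is a remainder because $n\ge\eta^{-2}$. With (21), Inequality (34) also holds for these $f$.

*Step 6. Conclusion.* Take η small enough that $\eta_1\le1/2$. By (13) and (34), for all $f\in\mathcal S_m^\circ$,

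$$|(P_n-P)\ell_f|\le C\sqrt\eta\,\mathrm{KL}(s,f)+C_\eta\frac{\mathcal C_m}n+U+|\beta-1|\,W.$$

For a general $f\in\mathcal S_m$, apply this to $f^\circ$. By Lemma 1, (21) and $\mathbb E|\xi|_\infty^2\le C\ln(2p)\le C\mathcal C_*$,

$$(P_n+P)|\ell_f-\ell_{f^\circ}|+|\beta-\beta^\circ|\,W\le C_\eta\mathcal C_m/n+U.$$

This also controls $|\mathrm{KL}(s,f)-\mathrm{KL}(s,f^\circ)|$, so the same inequality holds on all of $\mathcal S_m$. Choose η with $C\sqrt\eta\le\varepsilon$, and then $\kappa_0\ge\max(C_\eta,\eta^{-2})$. This proves (8). □

## B Proof of Theorem 1

We may assume $R^\star<\infty$. Note that $R^\star>0$ by (5). Let $\varepsilon'=\varepsilon^2/100$, $\kappa_0=\kappa_0(\varepsilon',\rho)$ and $\kappa\ge\kappa_0/\varepsilon'$. For $f\in\mathcal S_m$, put $B(m,f)=\mathrm{KL}(s,f)+\mathrm{pen}(m)$, so that $B\ge R^\star$.

**Choice of the reference mixture.** Choose $m_0=(K_0,J_0)$ and $g_0\in\mathcal S_{m_0}$ with $B(m_0,g_0)\le\frac32R^\star$. If $K_0\le n$, take $(m_*,g)=(m_0,g_0)$. Otherwise take $m_*=(1,J_0)$ and $g=\Phi(\cdot\mid0,\sigma_{g_0}^2I)$. In this second case, (T1) and convexity give

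$$\mathrm{KL}(s,g)\le2\,\mathrm{KL}(s,g_0)+\ln\int\frac{g_0^2}g\le2\,\mathrm{KL}(s,g_0)+A^2|J_0|\le2B(m_0,g_0).$$

In both cases $\Delta\le3R^\star$ and $\mathcal C_{m_*}\le\mathcal C_{m_0}$. Theorem 2, applied with $\varepsilon'$, provides $U$ and $W$ with

$$\mathbb EU\le5\varepsilon'R^\star,\qquad \mathbb EW\le24R^\star.$$

**Basic inequality.** Let $(m,f)$ satisfy

$$\gamma_n(\hat s_{\hat m})+\mathrm{pen}(\hat m)\le\gamma_n(f)+\mathrm{pen}(m).$$

For MLEs, this holds for all $m\in\widehat{\mathcal M}$ and $f\in\mathcal S_m$. In the setting of (iii), it holds for $f=\hat s_m$. So (iii) is proved together with (i) and (ii).

Write $B=B(m,f)$ and $\hat B=B(\hat m,\hat s_{\hat m})$, and let β and $\hat\beta$ be the corresponding variance ratios. Applying (8) to $f$ and to $\hat s_{\hat m}$ gives

$$(1-\varepsilon')\hat B\le(1+\varepsilon')B+2U+\big(|\hat\beta-1|+|\beta-1|\big)W.\tag{35}$$

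**Proof of (i).** Both $|\beta-1|$ and $|\hat\beta-1|$ are at most $\rho-1$. Take the infimum over $(m,f)$ in (35), and then the expectation:

$$\mathbb E\hat B\le\frac{1+11\varepsilon'}{1-\varepsilon'}\,\mathbb E\inf B+\frac{48}{1-\varepsilon'}(\rho-1)R^\star.$$

This implies (6).

**Proof of (ii).** By Markov's inequality, with probability at least $1-\varepsilon$ we have $U\le\varepsilon R^\star/10$ and $W\le48R^\star/\varepsilon$. Since $\ln K\le\ln n+K/n\le\ln n+\mathrm{pen}(m)$, the second bound in (13) gives $p(\beta-1)^2\le C(B+\ln n)$. As $B\ge R^\star$, on this event

$$|\beta-1|\,W\le\frac C\varepsilon\,B\,\sqrt{\frac{R^\star+\ln n}p}\le\frac\varepsilon{10}B,$$

provided that $p\ge\kappa(\ln n+R^\star)$ and κ is large enough. If $\rho=1$, the left side is zero. The same bound holds for $(\hat\beta,\hat B)$. Then (35) becomes $(1-0.11\varepsilon)\hat B\le(1+0.31\varepsilon)B$, which implies (7). □

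## C Proofs of the propositions

*Proof of Proposition 1.* By convexity, $\mathrm{KL}(s,\phi)\le1/2$, so (2) gives $\mathrm{KL}(s,s_m)\le1$. Let $1/\beta$ be the variance of $s_m$. Integrating $s_m\ge e^{-\tau}s$ over the last $p-1$ coordinates yields

$$\tau\ge-\ln2-\tfrac12\ln\beta+\tfrac12\sup_x\{\beta x^2-(x-1)^2\}.$$

The supremum is infinite unless $\beta<1$, which is impossible if $A_\sigma=1$. For $\beta<1$, we get $\tau\ge1/(2(1-\beta))-2$. The marginals on the last $p-2$ coordinates give $(p-2)(1-\beta)^2/4\le \mathrm{KL}(s,s_m)\le1$. The result follows. □

*Proof of Proposition 2.* (a) Here $A=A_\mu$. Let $\theta=1/(20C)$, $h=A/(2\sqrt n)$ and

$$s=\Big[\Big(1-\frac\theta n\Big)\mathcal N(0,1)+\frac\theta n\,\mathcal N(A,1)\Big]\otimes\mathcal N(h,1).$$

Let $\bar Y_2$ be the sample mean of the second coordinate. The event

$$E=\{\max_iY_{i1}\ge A\}\cap\{\sqrt n\,|\bar Y_2-h|\le1\}$$

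has probability at least $0.68(1-e^{-\theta/2})\ge\theta/4$. Put $m_1=(2,\{1\})$ and $m_2=(1,\{2\})$. Take $\widehat{\mathcal M}=\{m_1,m_2\}$ on $E$, and $\widehat{\mathcal M}=\{(2,\{1,2\})\}$ otherwise.

On $E$, compare the maximal loglikelihood ratios against $\phi$. For $m_1$, a component of weight $1/n$ at $Ae_1$, with the other at the origin, gives at least $A^2/2-1-\ln n$. For $m_2$, the ratio is at most $n\bar Y_2^2/2\le(A/2+1)^2/2$. So $m_1$ is selected on $E$ when $c\le1/4$ and $n$ is large.

Every density of $\mathcal S_{m_1}$ has second marginal $\mathcal N(0,1)$. The left side of (4) is thus at least

$$2(1-e^{-h^2/8})\,\mathbb P(E)\ge\mathbb P(E)\frac{A^2}{20n}.$$

By convexity, $\mathrm{KL}(s,\mathcal S_{m_2})\le\theta A^2/(2n)$. The right side of (4) with $\tau=1$ is thus at most

$$\mathbb P(E)\frac{A^2}{40n}+C\,\frac{cA^2+1}n.$$

This is smaller than the left side for $c=10^{-4}C^{-2}$ and large $n$.

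(b) Consider $s_\pm=\mathcal N((1,1\pm n^{-1/2}),I)$. The biases of the two models are $(1\pm n^{-1/2})^2/2$ and $1/2$. They differ by at least $1/(2\sqrt n)$, and the better model depends on the sign. Any test between $s_+$ and $s_-$ errs under one of them with probability at least $\mathbb P(\mathcal N(0,1)>1)>1/7$.

(c) Take

$$s=\Big(1-\frac1n\Big)\mathcal N(0,1)+\frac1{2n}\mathcal N(2\sqrt n,1)+\frac1{2n}\mathcal N(-2\sqrt n,1).$$

By convexity, $\mathrm{KL}(s,\phi)\le2$. This density has mean 0 and variance 5, so its projection on $\mathcal S_m$ is $\mathcal N(0,2)$, and

$$\mathrm{KL}(s,\phi)-\mathrm{KL}(s,\mathcal S_m)=\tfrac54-\tfrac12\ln2>0.9.$$

With probability tending to $e^{-1}$, all observations come from the first component. Conditionally on this event, the parameters of $\hat s_m$ converge in probability to those of $\phi$. The lower limit of the expected excess loss is therefore at least $0.9/e>0.3$. □
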